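\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{mathDef}{Definition}
\newtheorem{mathRem}[mathDef]{Remark}
\theoremstyle{plain}
\newtheorem{mathLem}[mathDef]{Lemma}
\newtheorem{mathProp}[mathDef]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Perm}{Perm}

\begin{document}

\title{A Symmetry Proof of the PolynomialSHAP Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The qSHAP method of Steinm\"uller, Schulz, Graf and Herr explains the output of a Parametrized Quantum Circuit (PQC) through a polynomial approximation. It rests on PolynomialSHAP, a closed formula for the Baseline SHAP values of a symmetric tensor in rank-one form. The original proof takes several pages of counting and summation by parts. In this paper we prove the full formula in two paragraphs, starting from the definition. Once the polynomial is expanded at the midpoint of input and baseline, the change in each monomial is shared equally among the features with odd exponent. No weighted sum, alternating sum or integral has to be evaluated. We also correct a sign misprint in the statement.
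\end{abstract}

\maketitle

\section{Introduction}

Anyone who builds or relies on a machine learning model wants to know which inputs were responsible for a prediction. SHAP values~\cite{Shap} are a standard answer in explainable AI. Their definition involves exponentially many model evaluations, so it is useful to know classes of models for which they have a closed form.

For PQCs such a class is suggested by the circuit itself. When the features are encoded as angles of Pauli rotations, the expected output is a finite Fourier series in the features~\cite{Schuld}. Truncating the exponential series of each mode turns it into a linear combination of powers \(\langle\omega,y\rangle^r\). The main mathematical result of Steinm\"uller, Schulz, Graf and Herr~\cite[Proposition~5]{Source}, called PolynomialSHAP, gives the Baseline SHAP values of such powers.

The difficulty in that formula is a weight \(2/(l+1)\), where \(l\) counts certain odd exponents. In this paper we obtain the weight without calculation. On the way from baseline to input, a monomial of odd degree centred at the midpoint moves from some value \(-c\) to \(c\). Only \(l+1\) features can affect it, and they are interchangeable. Each of them therefore receives \(2c/(l+1)\).

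\section{Literature Review}

SHAP applies the value of Shapley~\cite{Shapley} to the features of a model. We use the variant with a single baseline~\cite{ManyShapley}. The proof of PolynomialSHAP in~\cite[Appendix~B]{Source} already works with the midpoint and with the set of odd exponents, and we take both ideas from there. That proof goes on to count coalitions by their size and their overlap with this set. It evaluates the resulting factorial sum by repeated summation by parts and finishes with an alternating sum.

We know of no other published proof of the formula itself. Its weight, however, is known as the Shapley value of a parity function; see Gorji, Amrollahi and Krause~\cite{Gorji}, Zhou et al.~\cite{Zhou} and Kang et al.~\cite{Kang}. Fumagalli et al.~\cite{Odd} review this result and also credit it to Wendler. Our Lemma~\ref{lem:monomial} is equivalent to it, and we do not claim the statement of the lemma as new. Any derivation of the parity value yields a proof of PolynomialSHAP, so we compare with the following routes as well.
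\begin{enumerate}
\item One can count the cancelling terms in the weighted sum over coalitions~\cite{Gorji}.
\item One can pass from Fourier to M\"obius coefficients (see~\cite[Appendix~C]{Kang}), invoke the formula for Shapley values in that basis, and evaluate \(\sum_s\binom ls(-2)^s/(s+1)\).
\item One can write the Shapley weights as Beta integrals, following Owen~\cite{Owen} and recent work on product games~\cite{Quadra}, factor the integrand, and evaluate \(\int_0^1(2t-1)^l\,\mathrm{d}t\).
\item One can show that a feature has uniformly distributed rank among the \(l+1\) relevant ones (a standard device, used for another purpose in~\cite{Arenas}), compute its increment at each rank, and evaluate \(\sum_{s=0}^l(-1)^s/(l+1)\).
\end{enumerate}
Each route fixes one feature and computes the average of its increments, which have both signs. We instead add up the values of all features, so that the cancellation takes place within each ordering and only the two endpoints remain.

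The principle of dividing a known total among interchangeable players is Shapley's, who applied it to unanimity games~\cite{Shapley}. Monomials centred at the baseline are such games, and Deng et al.~\cite{Deng} showed that they are shared equally among all of their variables. Our contribution is to apply the principle directly to monomials centred at the midpoint, where it delivers PolynomialSHAP term by term. For a single parity function this use of symmetry may well be folklore. None of the cited results is assumed in our proof.

\section{Review of Baseline SHAP}

Let \(F=\{1,\ldots,n+1\}\) index the features of a model \(f\), and fix an input \(x\) and a baseline \(b\) in \(\R^{n+1}\). For \(S\subseteq F\), the vector \(g_S\) agrees with \(x\) on \(S\) and with \(b\) elsewhere. In particular \(g_\emptyset=b\) and \(g_F=x\).

An ordering \(P\in\Perm(F)\) leads from \(b\) to \(x\) by switching one feature at a time. Write \(P_e\) for the set of features that precede \(e\). The Baseline SHAP (BS) value of \(e\) is its mean increment,
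\begin{equation}
\label{eq:BS}
\Sh_f(e)=\sum_{P\in\Perm(F)}\frac{f(g_{P_e\cup\{e\}})-f(g_{P_e})}{(n+1)!}.
\end{equation}
This is the definition in~\cite[Eq.~(4)]{Source}, and it is visibly linear in \(f\). Collecting the \(|S|!\,(n-|S|)!\) orderings with \(P_e=S\) gives the familiar weighted sum over coalitions.

\section{SHAP for Polynomial Models}

\subsection{Mathematical Results}

Throughout, \(\N\) contains \(0\), we set \(0^0=1\), and \(\langle v,y\rangle=\sum_h v_hy_h\). The sum of the entries of a multi-index \(\gamma\) is \(|\gamma|\).

\begin{mathDef}[Rank-One Form]
\label{def:model}
A symmetric tensor of order \(r\) with rank-one decomposition \(\Lambda=\sum_{i=1}^p\lambda_iv_i^{\otimes r}\) defines the model
\begin{equation}
f(y)=\Lambda(y,\ldots,y)=\sum_{i=1}^p\lambda_i\langle v_i,y\rangle^r .
\end{equation}
The \(\lambda_i\) and the entries of the \(v_i\) may be real or complex.
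\end{mathDef}

\begin{mathProp}[PolynomialSHAP~\cite{Source}]
\label{prop:main}
For every model \(f\) as in Definition~\ref{def:model}, all \(x,b\in\R^{n+1}\) and every \(e\in F\),
\begin{equation}
\label{eq:main}
\begin{split}
\Sh_f(e)={}&2\sum_{\substack{j+m+k=r\\ m\text{ odd},\ k\text{ even}}}\binom{r}{j;m;k}\\
&\times\sum_{|\gamma|=k}\frac{1}{l(\gamma)+1}\binom{k}{\gamma}\\
&\times\sum_{i=1}^p\lambda_i\langle v_i,M\rangle^j\Big\langle v_i,\frac{\Delta_e}{2}\Big\rangle^m\\
&\times\prod_{h\neq e}(v_{ih}\alpha_h)^{\gamma_h}.
\end{split}
\end{equation}
The notation is as follows:
\begin{enumerate}
\item \(M=(x+b)/2\) and \(\alpha=(x-b)/2\);
\item \(\Delta_e\) has entry \(x_e-b_e\) at position \(e\) and zeros elsewhere, so that \(\langle v_i,\Delta_e/2\rangle=v_{ie}\alpha_e\);
\item \(j,m,k\in\N\) and \(\gamma\in\N^{F\setminus\{e\}}\), and \(l(\gamma)\) counts the odd entries of \(\gamma\);
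\item \(\binom{r}{j;m;k}=r!/(j!\,m!\,k!)\) and \(\binom k\gamma=k!/\prod_h\gamma_h!\).
\end{enumerate}
\end{mathProp}

Appendix~\ref{app:proof} contains the proof. Polynomials that mix several degrees are covered by linearity.

\begin{mathRem}
\label{rem:misprint}
The statement in~\cite{Source} prints \(\alpha_h=((x+b)/2)_h\). This is a misprint: the proof given there uses \((x-b)/2\), and Section~\ref{sec:cubic} shows that the printed version fails. The index \(h=1,\ldots,n\) in~\cite{Source} stands for the \(n\) features other than \(e\).
\end{mathRem}

\subsection{Algorithmic Description and Runtime}

Equation~\eqref{eq:main} can be evaluated in three steps:
\begin{enumerate}
\item Compute all numbers \(\langle v_i,M\rangle\) and \(v_{ih}\alpha_h\).
\item For each feature \(e\), list the admissible \((j,m,k,\gamma)\), storing \(\gamma\) as a sorted list of \(k\) features.
\item Add up the corresponding terms.
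\end{enumerate}
Fix \(r\geq1\). The first step costs \(\mathcal{O}(p(n+1))\) operations. Since \(m\geq1\), we have \(|\gamma|\leq r-1\), which leaves at most \((n+1)^{r-1}\) choices of \(\gamma\) for each \(e\). Each choice admits at most \(r\) pairs \((j,m)\), and each sum over \(i\) costs \(\mathcal{O}(p)\). All BS values together thus take \(\mathcal{O}(p(n+1)^r)\) operations. This is the dependence on the number of features stated in~\cite{Source}.

\section{Examples}

\subsection{Quadratic model}

For \(r=2\) the only admissible triple is \((j,m,k)=(1,1,0)\). With \(C=\sum_i\lambda_iv_iv_i^T\), Eq.~\eqref{eq:main} becomes \(\Sh_f(e)=2M^TC\Delta_e\). This recovers the case that is treated separately in~\cite[Lemma~6]{Source}.

\subsection{Cubic model}
\label{sec:cubic}

Let \(f(y)=(y_1+2y_2+3y_3)^3\), \(x=(1,1,1)\) and \(b=-x\), so that \(M=0\). The terms of \(f\) in which \(y_1\) has odd exponent are
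\begin{equation*}
y_1^3+12y_1y_2^2+27y_1y_3^2+36y_1y_2y_3 .
\end{equation*}
From \(b\) to \(x\), each changes by twice its coefficient. Feature~1 keeps the whole change of the first three terms and a third of the change of the last. Equation~\eqref{eq:main} accordingly gives
\begin{equation*}
\Sh_f(1)=2\,(1+12+27+36/3)=104 .
\end{equation*}
As a check, the increments of feature~1 in the six orderings are \(152,152,8,8,152,152\), with mean \(104\). With the misprinted \(\alpha_h\) of Remark~\ref{rem:misprint}, all terms with \(k>0\) would vanish and the result would be \(2\).

\section{Conclusion}

PolynomialSHAP is the multinomial expansion at the midpoint, with each term shared equally among its variables of odd exponent. This accounts for every part of the formula. The exponent \(m\) is odd because otherwise \(e\) has no effect on the term. The degree \(k\) is even because otherwise the term has the same value at \(b\) and at \(x\). The factor \(2\) comes from the change of sign between these points, and \(l(\gamma)+1\) is the number of features that share it.

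\onecolumngrid
\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:proof}

We first treat a model that consists of one monomial centred at \(M\).

\begin{mathLem}
\label{lem:monomial}
Let \(\beta\in\N^F\), let \(q(y)=\prod_{h\in F}(y_h-M_h)^{\beta_h}\), and let \(T=\{h\in F:\beta_h\text{ odd}\}\). Then \(\Sh_q(e)=2q(x)/|T|\) if \(\beta_e\) and \(|\beta|\) are both odd, and \(\Sh_q(e)=0\) otherwise.
\end{mathLem}

\begin{proof}
Since \(x-M=\alpha\) and \(b-M=-\alpha\), we have
\begin{equation*}
q(g_S)=(-1)^{|T\setminus S|}\,q(x),
\end{equation*}
which depends only on the number of members of \(T\) in \(S\). Hence the features outside \(T\) have BS value \(0\). Any two features in \(T\) have the same BS value, because swapping their positions is a bijection of \(\Perm(F)\) that exchanges their increments. The increments along each ordering telescope, so by~\eqref{eq:BS} all BS values add up to \(q(x)-q(b)\). Each member of \(T\) therefore receives \((q(x)-q(b))/|T|\), and \(q(b)=(-1)^{|\beta|}q(x)\).
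\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By linearity we may assume \(f(y)=\langle v,y\rangle^r\). The multinomial theorem, applied to \(\langle v,y\rangle=\langle v,M\rangle+v_e(y_e-M_e)+\sum_{h\neq e}v_h(y_h-M_h)\), gives
\begin{equation*}
f(y)=\sum_{j+m+k=r}\ \sum_{|\gamma|=k}\binom{r}{j;m;k}\binom{k}{\gamma}\langle v,M\rangle^j\,\big(v_e(y_e-M_e)\big)^m\prod_{h\neq e}\big(v_h(y_h-M_h)\big)^{\gamma_h}.
\end{equation*}
Each summand is a constant multiple of a monomial as in Lemma~\ref{lem:monomial}, with \(\beta_e=m\) and \(|\beta|=m+k\). It contributes to \(\Sh_f(e)\) only if \(m\) is odd and \(k\) is even. In that case \(|T|=l(\gamma)+1\), and the contribution is \(2/(l(\gamma)+1)\) times the value of the summand at \(y=x\), where \(y-M=\alpha\). This is Eq.~\eqref{eq:main}.
\end{proof}

\end{document}
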